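\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,algorithm,algorithmic}
\allowdisplaybreaks
\newtheorem{assu}{Assumption}
\newtheorem{pb}{Problem}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{Rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\tReg}{\widetilde{\mathcal{R}}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\Dl}{D_{\mathrm{lb}}}
\newcommand{\Du}{D_{\mathrm{ub}}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\av}[1]{\langle #1\rangle}
\begin{document}

\title{Online Sampling of an Ornstein-Uhlenbeck Process through a Channel with Stationary Dependent Delays of Unknown Law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the sampling of an Ornstein-Uhlenbeck (OU) process for remote estimation over a stop-and-wait channel whose delay law is unknown. For i.i.d.\ delays of finite variance and no frequency constraint, Chen, Tang, Wang, Yang and Tassiulas bounded the mean square error (MSE) regret after $K$ samples by $\mathcal O(\ln K)$. We treat every stationary ergodic delay process whose mean is positive and has a known upper bound. Our sampler calls an arbitrary predictor of the next exponentiated delay. Its regret is at most a constant times the sum of the squared prediction errors and a term measuring how fast time averages converge. If $K$ is known, the same bound holds under a frequency constraint, which is then met at the horizon on every sample path. Conversely, when the optimal threshold stays away from zero, every feasible sampler yields a predictor whose error is of the order of its regret plus $\ln K$. For delays with a bounded second moment, with or without the constraint, we deduce three rates. The minimax regret is $\Theta(\ln K)$ for i.i.d.\ delays. The regret is $\mathcal O(\ln K)$ for hidden Markov delays with positive transition probabilities, regular parametric emissions and an unknown finite number of states. The minimax regret is $\Theta(K^{m/(2\beta+m)})$ for order-$m$ Markov delays with a Doeblin condition and a $\beta$-H\"older regression function.
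\end{abstract}

\begin{IEEEkeywords}
Ornstein-Uhlenbeck process, online learning, channels with memory, sequential prediction
\end{IEEEkeywords}

\section{Introduction}

A remote controller sees a physical process only through samples that arrive late, so the choice of sampling times matters. The Age of Information \cite{kaul} measures how old the newest delivered sample is. Waiting before sampling can reduce it, for independent as well as Markov delays of known law \cite{update}. When the signal model is known, one can minimize the MSE directly. For i.i.d.\ delays of known law, it is optimal to sample when the channel is idle and the error has reached a fixed threshold. This was shown for the Wiener process in \cite{wiener} and for the OU process in \cite{ornee}.

When the delay law is unknown, the threshold has to be learned. Stochastic approximation has been used for age minimization \cite{tsai,tangage} and for general renewal systems \cite{neely}, and it is combined with change detection in \cite{zhang}. For the Wiener process with i.i.d.\ delays and no frequency constraint, Tang, Sun and Tassiulas \cite{tangwiener} give upper and lower regret bounds of order $\ln K$. The closest work to ours is that of Chen et al.\ \cite{chen} on the OU process. For i.i.d.\ delays with a finite second moment and no frequency constraint, they prove almost sure optimality and $\mathcal O(\ln K)$ regret \cite[Theorems 1 and 2]{chen}. Under a frequency constraint they prove asymptotic feasibility, without a regret bound.

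Congestion and fading make successive delays dependent, and for an OU source this changes what must be learned. An error decays by itself while a packet is in transit, so a sample is worth less when the next delay is likely to be long. The best threshold then moves from packet to packet. Our contributions are as follows. All of them concern stationary ergodic delays whose mean is positive and has a known upper bound.

\begin{itemize}
\item We turn any predictor of $e^{-2\theta D_{k+1}}$ into a sampler with regret $\mathcal O(\Err_K+\Gamma_K)$ (Theorem~\ref{thm:regret}). Here $\Err_K$ is the cumulative squared prediction error, and $\Gamma_K$ measures the fluctuation of time averages. For i.i.d.\ delays of finite variance both are $\mathcal O(\ln K)$, which recovers the rate of \cite{chen}. With a known horizon, the bound also holds under a frequency constraint, with no violation at the horizon. Almost sure optimality needs neither a mixing rate nor a second moment (Theorem~\ref{thm:as}).
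\item When the optimal threshold stays away from zero, we turn any feasible sampler into a predictor (Theorem~\ref{thm:converse}). On short-memory classes with this property that contain the two-point i.i.d.\ laws, the minimax regret and the minimax prediction error have the same order (Theorem~\ref{thm:equiv}).
\item We derive the rates listed in the abstract, and show that neither $\Err_K$ nor $\Gamma_K$ can be dropped (Theorem~\ref{thm:examples}). Slowly varying thresholds, including those of \cite{chen}, can have linear regret already on a two-state Markov channel (Proposition~\ref{prop:slow}).
\end{itemize}

Several ingredients are borrowed. The ratio objective is handled by Dinkelbach's method \cite{dinkelbach}, as in \cite{ornee,chen}. Empirical dual prices, and budget corrections that become more frequent near the horizon, come from online resource allocation \cite{liye,jasin}. In that area, \cite{balseiro} obtains roughly square-root regret for ergodic inputs. Reducing decisions to online regression is familiar from contextual bandits \cite{foster}. The predictors and the statistical lower bound methods are standard and are credited where used.

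Section II states the problem. Section III solves it for a known law and presents the algorithm. Section IV contains the general theorems, Section V applies them, and Section VI concludes. Proofs are in the appendices.

\section{Problem Formulation}

\subsection{System Model}

A sensor observes the OU process
\[
\mathrm dX_t=\theta(\mu-X_t)\,\mathrm dt+\sigma\,\mathrm dB_t ,
\]
where $B$ is a Wiener process and $\theta>0$, $\sigma>0$, $\mu$ and $X_0$ are known. Sample $k$ is taken at time $S_k$, with $S_1=0$. It is received and acknowledged at $R_k=S_k+D_k$. As in \cite[Section III-A]{chen}, we consider stop-and-wait operation: $S_{k+1}=R_k+W_k$ with $W_k\ge0$. Frame $k$ has length $L_k=D_k+W_k$.

\begin{assu}\label{as:delay}
The nonnegative delays $\mathbf D=(D_k)_{k\in\mathbb Z}$ are stationary, ergodic and independent of $X$. Their mean $\overline D$ lies in $[\Dl,\Du]$, where $0<\Dl<\Du<\infty$. The sampler knows $\Du$.
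\end{assu}

Assumption~\ref{as:delay} holds throughout. Delays with index $k\le0$ are never observed. The bound $\Dl$ enters only the analysis.

A \emph{policy} gives $S_{k+1}$ as a measurable function of $D_1,\dots,D_k$, the source path and an independent random seed. For fixed delays and seed, $S_{k+1}$ must be a stopping time of the source. We also require $\E W_k<\infty$.

We measure time in units of $1/(2\theta)$ and the signal in units of $\sigma/\sqrt{2\theta}$. Thus $\theta=1/2$ and $\sigma=1$ from now on. Regrets in the original units are obtained by multiplying by $\sigma^2/(4\theta^2)$.

\subsection{Remote Estimation}

The receiver uses the estimator of \cite{ornee,chen},
\[
\hat X_t=\mu+(X_{S_k}-\mu)e^{-(t-S_k)/2},\qquad R_k\le t<R_{k+1},
\]
and uses the formula with $k=1$ on $[0,R_1)$. On the corresponding interval the error $\Delta_t=X_t-\hat X_t$ equals $O^k_{t-S_k}$, where
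\[
O^k_t=\int_0^te^{-(t-u)/2}\,\mathrm dB_{S_k+u}
\]
is an OU process started at zero.

\subsection{Optimization Problem}

Let $f_{\max}\in(0,\infty]$ be the largest permitted sampling frequency, and put $\ell=1/f_{\max}$. We use the frame-level form of the problem.

\begin{pb}[MSE minimization with a known delay law]
\[
\mathrm{mmse}=\inf_\pi\limsup_{K\to\infty}\frac{\E\int_0^{S_{K+1}}\Delta_t^2\,\mathrm dt}{\E S_{K+1}}
\qquad\text{s.t.}\qquad\liminf_{K\to\infty}\frac{\E S_{K+1}}{K}\ge\ell .
\]
\end{pb}

The regret is defined as in \cite{chen}:
\[
\Reg_K=\E\int_0^{S_{K+1}}\Delta_t^2\,\mathrm dt-\mathrm{mmse}\cdot\E S_{K+1}.
\]
The benchmark knows the delay law and may exploit its memory. The letter $C$ denotes positive constants that depend only on $\Dl,\Du,\ell$ and may change from line to line.

\section{Problem Resolution}

\subsection{Reformulation by Mean Waiting Times}

Define
\[
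\Phi(y)=\sum_{n\ge0}\frac{y^{n+1}}{(n+1)(2n+1)!!},\qquad\Psi=\Phi^{-1}\quad\text{on }[0,\infty).
\]
The function $\Phi(v^2)$ is $R_1(v)$ in \cite{ornee,chen}. Comparing coefficients gives $\Phi'/3\le\Phi''\le\Phi'/2$, so
\begin{equation}\label{eq:Psi}
\Psi(0)=0,\qquad\Psi'(0)=1,\qquad\tfrac13\le(1/\Psi')'\le\tfrac12 .
\end{equation}
Hence $\Psi$ is strictly concave and $1$-Lipschitz, $\Psi(h)\le3\ln(1+h/3)$, and $(\Psi')^2/3\le-\Psi''\le1/2$. Let $H$ be the inverse of $1/\Psi'$ on $[1,\infty)$, and set $H=0$ on $[0,1]$. Then $2\le H'\le3$ on $(1,\infty)$.

Let $\mathcal G_t$ be the augmented filtration generated by all delays, the seed and the source up to time $t$. Put
\begin{gather*}
Z_k=e^{-D_k},\qquad c_k=\E[Z_{k+1}\mid D_j,\ j\le k],\\
\xi_k=O^k_{D_k},\qquad N_k=\Phi(\xi_k^2),\qquad Y_k=(O^k_{L_k})^2,\qquad w_k=\E[W_k\mid\mathcal G_{R_k}].
\end{gather*}
The expectation defining $w_k$ averages only over the future of $B$. So $w_k$ is a function of the sampler's information at $R_k$, and this function does not depend on the delay law.

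\begin{lemma}\label{lem:frame}
The following hold for every policy.

(a) Given $\mathcal G_{S_k}$, the variable $\xi_k$ is $\mathcal N(0,1-Z_k)$. In particular the $\xi_k$ are independent given $\mathbf D$. Also $\E[N_k\mid\mathbf D]=D_k$.

(b) $\E[Y_k\mid\mathcal G_{R_k}]\le\Psi(N_k+w_k)$. For any $w\ge0$ chosen at $R_k$, the \emph{threshold rule}
\begin{equation}\label{eq:rule}
W_k=\inf\{t\ge0:(O^k_{D_k+t})^2\ge\Psi(N_k+w)\}
\end{equation}
has $w_k=w$, $Y_k=\Psi(N_k+w)$ and $\E[W_k^2\mid\mathcal G_{R_k}]\le2w(N_k+w)$.

(c) The cumulative error is
\begin{equation}\label{eq:cost}
\E\int_0^{S_{K+1}}\Delta_t^2\,\mathrm dt=\E S_{K+1}-\sum_{k<K}\E[c_kY_k]-\E Y_K .
\end{equation}
\end{lemma}

The proof is in Appendix~\ref{ap:frame}. In effect, a policy chooses a mean wait $w_k$ and earns $c_k\Psi(N_k+w_k)$.

\subsection{Optimal Sampling with a Known Delay Law}

For $r,N\ge0$, let
\[
\varphi(r,N)=\max_{w\ge0}\{r\Psi(N+w)-w\},\qquad w(r,N)=(H(r)-N)^+ .
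\]
The maximum is attained at $w(r,N)$. The functions
\[
g(s)=\E\varphi(sc_1,N_1)-\overline D,\qquad l(s)=\overline D+\E w(sc_1,N_1)
\]
are continuous and nondecreasing. By Lemma~\ref{lem:frame}(a) they do not depend on the policy. Define
\begin{gather*}
s^\star=\min\{s\ge0:g(s)\ge0,\ l(s)\ge\ell\},\qquad r_k=s^\star c_k,\qquad w_k^\star=w(r_k,N_k),\qquad\overline w=\E w_1^\star,\\
l^\star=l(s^\star),\qquad\gamma^\star=\E[c_1\Psi(N_1+w_1^\star)]/l^\star,\qquad\lambda^\star=\gamma^\star-1/s^\star .
\end{gather*}
Here $1/s^\star$ is the price of time, and $\lambda^\star$ is the multiplier of the frequency constraint.

\begin{lemma}\label{lem:bounds}
Let $\bar s=e^{\Du}(2+2\Du+\ell)$.

(a) $1\le s^\star\le\bar s$, $0\le\lambda^\star\le\gamma^\star\le1$ and $\overline w\ge1/C$.

(b) Either $g(s^\star)=0$ or $l^\star=\ell$. Moreover $g(s^\star)=s^\star\lambda^\star l^\star=s^\star\lambda^\star\ell$.

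(c) If $c_{\min}\le c_1\le c_{\max}$ a.s., then $r_1\ge\dfrac{c_{\min}}{c_{\max}}\cdot\dfrac{x}{\Psi(x)}$ a.s., where $x=\max\{\Dl,\ell\}$.
\end{lemma}

A policy can lower its error by sampling too often. The \emph{adjusted regret} charges for this at the optimal price:
\[
\tReg_K=\Reg_K+\lambda^\star(K\ell-\E S_{K+1}).
\]
It equals $\Reg_K$ if $f_{\max}=\infty$, and it is at most $\Reg_K$ if $\E S_{K+1}\ge K\ell$. Define the loss in frame $k$ by
\[
\delta_k=\big[\varphi(r_k,N_k)-r_k\Psi(N_k+w_k)+w_k\big]/s^\star\ \ge0 .
\]

\begin{lemma}\label{lem:decomp}
We have $\mathrm{mmse}=1-\gamma^\star$. Every policy satisfies $\tReg_K\ge\sum_{k<K}\E\delta_k-C$. Every policy made of threshold rules satisfies $\tReg_K\le\sum_{k\le K}\E\delta_k$.
\end{lemma}

Both lemmas are proved in Appendix~\ref{ap:known}.

\begin{Rem}
The loss vanishes for the error threshold $\sqrt{\Psi(H(r_k))}$. For i.i.d.\ delays $r_k$ is constant, and this is the rule of \cite{ornee}. With memory, the threshold rises and falls with the forecast $c_k$.
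\end{Rem}

\subsection{Online Algorithm}

A \emph{predictor} is a sequence of measurable functions $\hat c_k=\hat c_k(D_1,\dots,D_k)\in[0,1]$. Given one, we estimate $g$ and $l$ by
\[
\hat g_k(s)=\frac1k\sum_{j=1}^k[\varphi(s\hat c_j,N_j)-D_j],\qquad
\hat l_k(s)=\frac1k\sum_{j=1}^k[D_j+w(s\hat c_j,N_j)].
\]

\begin{algorithm}
\caption{Sampling by prediction}
\begin{algorithmic}[1]
\FOR{$k=1,2,\dots$}
\STATE At time $R_k$, record $D_k$, $N_k$ and $\hat c_k$.
\STATE Let $s_k$ be the least $s\in[0,\bar s]$ with $\hat g_k(s)\ge0$ and $\hat l_k(s)\ge\ell$. If there is none, let $s_k=\bar s$.
\STATE Put $\hat w_k=w(s_k\hat c_k,N_k)$, and choose $u_k\in[-1,1]$ as described in the text.
\STATE Apply the threshold rule \eqref{eq:rule} with $w=(1+u_k)\hat w_k$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The \emph{anytime version} $\pi_\infty$ takes $u_k=0$ for all $k$.

The \emph{horizon version} $\pi_K$ knows $K$ and uses $u_k$ to correct deviations from a planned schedule. The planned length $t_k$ of frame $k$ is the projection of $\hat l_k(s_k)$ onto $[\ell,\Du+3\bar s]$. Put $K_i=\lfloor K/2^i\rfloor$ and $J=\lfloor\log_2K\rfloor+1$. Divide the frames into the shrinking blocks
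\[
I_i=\{k:K-K_{i-1}<k\le K-K_i\},\qquad i=1,\dots,J .
\]
Take $u_k=0$ on $I_1$. At the end of $I_i$, compute
\[
Q_i=\sum_{k\in I_i}(t_k-L_k+u_k\hat w_k),\qquad A_i=\sum_{k\in I_i}\hat w_k,\qquad\eta_i=\min\{1,9|Q_i|/A_i\},
\]
with $\eta_i=1$ if $A_i=0$. The quantity $Q_i$ is the time debt newly created in block $i$, and the next block repays it. For $k\in I_{i+1}$, the sign of $u_k$ is that of $Q_i$, with $u_k=0$ if $Q_i=0$. Its magnitude is the largest number in $[0,\eta_i]$ for which $\sum_{j\in I_{i+1},\,j\le k}|u_j|\hat w_j\le|Q_i|$. Finally, if sample $K+1$ is due before time $K\ell$, it is postponed to $K\ell$.

\begin{Rem}
The correction multiplies the wait. Adding time to a frame in which waiting is not worthwhile would have a first-order cost, whereas rescaling has a second-order cost.
\end{Rem}

\section{Theoretical Analysis}

Two quantities control the regret. The first is the prediction error
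\[
\Err_K=\sum_{k=1}^K\E(\hat c_k-c_k)^2 .
\]
The second depends only on the delay law. Let $\psi(x)=\min\{|x|,x^2\}$, and let $(\rho_n)$ be the smallest nonincreasing sequence with
\[
\rho_n\ge\frac1n+\E\psi\Big(\frac1n\sum_{k=1}^nD_k-\overline D\Big)+\sup_F\Var\Big(\frac1n\sum_{k=1}^nF(Z_k,c_k)\Big).
\]
The supremum is over $1$-Lipschitz functions on $[0,1]^2$. Put $\Gamma_K=\sum_{n\le K}\rho_n$. Those $F$ that vanish at the origin form a compact set in the uniform norm, so the ergodic theorem gives $\Gamma_K=o(K)$. If $\rho_n\le V/n$, then $\Gamma_K\le V(1+\ln K)$.

\begin{theorem}\label{thm:as}
Suppose Assumption~\ref{as:delay} holds and $K^{-1}\sum_{k\le K}(\hat c_k-c_k)^2\to0$ a.s. Then for every $f_{\max}\in(0,\infty]$, the policy $\pi_\infty$ satisfies
\[
\frac{1}{S_{K+1}}\int_0^{S_{K+1}}\Delta_t^2\,\mathrm dt\to\mathrm{mmse},\qquad\frac{S_{K+1}}K\to l^\star\ge\frac1{f_{\max}}\qquad\text{a.s.}
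\]
There is a single predictor that meets the hypothesis for all laws in Assumption~\ref{as:delay}.
\end{theorem}

The next theorem is the main result.

\begin{theorem}\label{thm:regret}
Under Assumption~\ref{as:delay}, the following hold for every predictor, every $f_{\max}\in(0,\infty]$ and every $K\ge1$.

(a) The anytime version satisfies
\[
\tReg_K\le C(\Err_K+\Gamma_K),\qquad\E S_{K+1}\ge K\ell-C\sqrt{K(\Err_K+\Gamma_K)} .
\]
In particular, $\Reg_K\le C(\Err_K+\Gamma_K)$ when $f_{\max}=\infty$.

(b) The horizon version satisfies $S_{K+1}\ge K/f_{\max}$ on every sample path, and
\[
\Reg_K\le C(\Err_K+\Gamma_K).
\]
\end{theorem}

The constant is the same whether the constraint is slack, binding or on the boundary between the two. The proofs are in Appendices~\ref{ap:as} and~\ref{ap:regret}.

For the converse, say that a law has \emph{margin} $\nu>0$ if $r_1\ge1+\nu$ a.s. This means that the optimal threshold is bounded away from zero. When $r_k\le1$, the optimal action is to sample at once, and it does not reveal the value of $c_k$. By Lemma~\ref{lem:bounds}(c), all i.i.d.\ laws in Assumption~\ref{as:delay} have a common margin. So do the laws with $c_{\min}/c_{\max}$ close enough to one. So does any class with a common $c_{\min}>0$, once $f_{\max}$ is small enough.

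\begin{theorem}\label{thm:converse}
For every policy, $K\ge1$ and $\nu>0$, there is a predictor such that
\[
\Err_K\le C_\nu(\tReg_K+C)+2\ln K
\]
under every law in Assumption~\ref{as:delay} with margin $\nu$. The constant $C_\nu$ depends only on $\nu,\Dl,\Du,\ell$.
\end{theorem}

For a class $\mathcal P$ of laws satisfying Assumption~\ref{as:delay}, define
\[
\Reg_K^\star(\mathcal P)=\inf_\pi\sup_{\PP\in\mathcal P}\Reg_K,\qquad\Err_K^\star(\mathcal P)=\inf_{\hat c}\sup_{\PP\in\mathcal P}\Err_K .
\]
The first infimum is over policies with $\E S_{K+1}\ge K\ell$ under every law in $\mathcal P$. Policies and predictors may depend on $K$. Let $\mathcal P_0$ consist of the i.i.d.\ laws supported on at most two points of $[\Dl,\Du]$.

\begin{theorem}\label{thm:equiv}
Let $f_{\max}\in(0,\infty]$.

(a) Both $\Reg_K^\star(\mathcal P_0)$ and $\Err_K^\star(\mathcal P_0)$ are $\Omega(\ln K)$.

(b) Suppose $\mathcal P\supseteq\mathcal P_0$, and all laws in $\mathcal P$ have margin $\nu$ and satisfy $\rho_n\le V/n$, for fixed $\nu,V>0$. Then
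\[
\Reg_K^\star(\mathcal P)=\Theta\big(\Err_K^\star(\mathcal P)\big)\qquad(K\to\infty).
\]
\end{theorem}

Theorems~\ref{thm:converse} and~\ref{thm:equiv} are proved in Appendix~\ref{ap:converse}.

\section{Results for Specific Channels}

Fix $M_{\mathrm{ub}}\ge\Du^2$. We consider three models, each subject to Assumption~\ref{as:delay}.

\begin{itemize}
\item \textbf{Independent delays.} The class $\mathcal P_{\mathrm{iid}}$ consists of the i.i.d.\ laws with $\E D_1^2\le M_{\mathrm{ub}}$.
\item \textbf{Hidden Markov delays.} An unobserved stationary chain $(\Lambda_k)$ has $M<\infty$ states and positive transition probabilities. Given the chain, the delays are independent, and $D_k$ has density $p_{\vartheta(\Lambda_k)}$. The jointly measurable family $(p_\vartheta)$ is known and is indexed by an open subset of $\mathbb R^d$. Its members have finite second moments, and $\KL(p_\vartheta\|p_{\vartheta'})=\mathcal O(|\vartheta-\vartheta'|^2)$ as $\vartheta'\to\vartheta$. The exponential and log-normal families qualify. The number $M$, the transition matrix and the parameters $\vartheta(i)$ are unknown.
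\item \textbf{Nonparametric Markov delays.} Fix an integer $m\ge1$ and numbers $\beta>0$, $L_0\ge1$, $\varepsilon\in(0,1/2]$. The class $\mathcal P_{m,\beta}$ consists of the order-$m$ Markov laws with three properties. First, $\E D_1^2\le M_{\mathrm{ub}}$. Second, the transition kernel dominates $\varepsilon$ times a probability measure that does not depend on the past. Third, $c_k=f(Z_{k-m+1},\dots,Z_k)$ for some $f$ of norm at most $L_0$ in the H\"older space $C^\beta([0,1]^m)$.
\end{itemize}

\begin{theorem}\label{thm:examples}
In (a)--(c), let $f_{\max}\in(0,\infty]$.

(a) For i.i.d.\ delays, the running mean of $Z_k$ gives $\Reg_K\le C(1+\Var D_1)(1+\ln K)$. Moreover $\Reg_K^\star(\mathcal P_{\mathrm{iid}})=\Theta(\ln K)$.

(b) There is a predictor that gives $\Reg_K\le\mathcal O(\ln K)$ for every hidden Markov channel above. The implied constant depends on the channel.

(c) $\Reg_K^\star(\mathcal P_{m,\beta})=\Theta(K^{m/(2\beta+m)})$, while $\Gamma_K=\mathcal O(\ln K)$ uniformly on this class.

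(d) Let $f_{\max}=\infty$ and $p\in(0,1)$. There is a class of Markov laws with at most two states on which $\Gamma_K=\mathcal O(K^p)$ uniformly, $\Err_K^\star\le1$ and $\Reg_K^\star=\Theta(K^p)$.

The upper bounds are attained by $\pi_K$, and also by $\pi_\infty$ when $f_{\max}=\infty$.
\end{theorem}

By Lemma~\ref{lem:agg} below, the predictors for (a)--(c) and for Theorem~\ref{thm:as} can be merged at an additive constant cost. The sampler therefore need not know which of the three models holds.

\begin{prop}\label{prop:slow}
Suppose the delay law has a margin and $c_1$ is not a.s.\ constant. Suppose a policy has $w_k=w(b_k,N_k)$, where $b_k$ is fixed by time $S_k$ and $\E|b_{k+1}-b_k|\to0$. Then $\liminf_K\tReg_K/K>0$. For $f_{\max}=\infty$, this applies to Algorithm 1 of \cite{chen} started in its projection interval $[\alpha_{\mathrm{lb}},\alpha_{\mathrm{ub}}]$.
\end{prop}

A non-i.i.d.\ ergodic Markov chain on two sufficiently close delay values meets the hypotheses. Both results are proved in Appendix~\ref{ap:examples}.

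\section{Conclusion}

Learning to sample an OU process over a stationary ergodic channel reduces to predicting one bounded function of the next delay. Under short memory and a margin, the two problems have the same minimax order up to an additive logarithm. Logarithmic regret therefore extends to hidden Markov delays and to a frequency constraint, while the nonparametric Markov classes have polynomial regret. Exact feasibility uses a known horizon, and the lower bounds concern stop-and-wait policies with the estimator of Section II. We have not optimized constants or computation.

\appendices

\section{Auxiliary Lemmas and Notation}

Write $\av{x}_k=k^{-1}\sum_{j=1}^kx_j$. Let $G$ be a standard normal variable independent of $\mathbf D$. We often use $\psi(x+y)\le4\psi(x)+4\psi(y)$. Put $\varphi_k^\star=\varphi(r_k,N_k)$ and $\overline\varphi=\E\varphi_1^\star$. Then $\Dl\le\overline\varphi\le C$, because $g(s^\star)\ge0$ and $\varphi_k^\star\le\bar s(\xi_k^2+3\bar s)$. Define
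\begin{gather*}
e_k=|\hat c_k-c_k|,\qquad a_k=\av{e(1+\xi^2)}_k,\\
\epsilon_k=|\av{D}_k-\overline D|+|\av{w^\star}_k-\overline w|+|\av{\varphi^\star}_k-\overline\varphi|,\qquad\zeta_k=\min\{1,a_k+\epsilon_k\}.
\end{gather*}
The next three lemmas are proved in Appendix~\ref{ap:aux}. Of the results above, those proofs use only Lemmas~\ref{lem:frame} and~\ref{lem:bounds}.

\begin{lemma}\label{lem:quad}
(a) If $w_k=(1+u)w(\hat r,N_k)$ with $0\le\hat r\le\bar s$ and $|u|\le1$, then $\delta_k\le C[(\hat r-r_k)^2+u^2]$.

(b) For any policy, let $\tilde r_k=\min\{\bar s,1/\Psi'(N_k+w_k)\}$. If $r_k\ge1$ and $N_k\le H(r_k)$, then $\delta_k\ge(\tilde r_k-r_k)^2/C$.
\end{lemma}

\begin{lemma}\label{lem:track}
(a) The averages of $w_k^\star$ and of $\varphi_k^\star$ over any $n$ consecutive frames have variance at most $C\rho_n$.

(b) $\sum_{k\le K}\E\zeta_k^2\le C(\Err_K+\Gamma_K)$.

(c) On every sample path, $|s_k-s^\star|+|t_k-l^\star|\le C\zeta_k$ and $\lambda^\star(t_k-\ell)\le C\zeta_k^2$. Consequently,
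\begin{equation}\label{eq:track}
|\hat w_k-w_k^\star|\le3|s_k\hat c_k-r_k|\le C(\zeta_k+e_k).
\end{equation}
\end{lemma}

\begin{lemma}[Exponential weights, cf.\ {\cite[Section 3.3]{cbl}}]\label{lem:agg}
Given countably many predictors $f^j$ and weights $q_j>0$ with sum one, there is a predictor $\hat c$ such that, for all $j$ and $K$,
\[
\sum_{k\le K}(\hat c_k-c_k)^2\le\sum_{k\le K}(f^j_k-c_k)^2+2\ln(1/q_j)+M_K^j .
\]
Under every delay law, $M^j$ is a mean-zero martingale with bounded increments.
\end{lemma}

\section{Proof of Lemma~\ref{lem:frame}}\label{ap:frame}

(a) The process $B$ is a $(\mathcal G_t)$-Wiener process, and $S_k,R_k$ are stopping times. The strong Markov property gives the law of $\xi_k$. The earlier $\xi_j$ are $\mathcal G_{S_k}$-measurable, which gives conditional independence. Gaussian moments give
\[
\E[N_k\mid\mathbf D]=\sum_{n\ge0}\frac{(1-Z_k)^{n+1}}{n+1}=D_k .
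\]

(b) The series satisfies $2y\Phi''+(1-y)\Phi'=1$. By It\^o's formula, $\Phi((O_t^k)^2)-t$ is a local martingale. Localization and Fatou's lemma give $\E[\Phi(Y_k)\mid\mathcal G_{R_k}]\le N_k+w_k$. Jensen's inequality then gives the first claim.

The process is bounded until it leaves $(-v,v)$. Optional stopping therefore shows that the mean exit time from $x\in[-v,v]$ is $\Phi(v^2)-\Phi(x^2)$. With $v^2=\Psi(N_k+w)$, this gives $w_k=w$, and continuity gives $Y_k=v^2$. It also shows that the mean remaining wait never exceeds $N_k+w$. Taking expectations in $W_k^2=2\int_0^\infty(W_k-t)^+\mathrm dt$ gives the second moment bound.

(c) We have $\mathrm d(O^2)=(1-O^2)\,\mathrm dt+2O\,\mathrm dB$ and $O^k_{L_k+D_{k+1}}=\sqrt{Z_{k+1}}\,O^k_{L_k}+\xi_{k+1}$. Integrate between consecutive receptions and sum. The terms $\xi_k^2$ cancel, leaving
\begin{equation}\label{eq:path}
\int_0^{S_{K+1}}\Delta_t^2\,\mathrm dt=S_{K+1}-\sum_{k<K}\Big[Z_{k+1}Y_k+2\sqrt{Z_{k+1}}\,O^k_{L_k}\xi_{k+1}\Big]-Y_K+2\int_0^{S_{K+1}}\Delta_t\,\mathrm dB_t .
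\end{equation}
For an integrable stopping time $\tau$, localization gives $\E(O^k_\tau)^2+\E\int_0^\tau(O_t^k)^2\mathrm dt\le\E\tau$. So all terms are integrable, and the stochastic integral has mean zero. The cross terms have mean zero by (a). Finally, $Y_k$ is a function of $D_1,\dots,D_k$, the source and the seed, so $\E[Z_{k+1}Y_k]=\E[c_kY_k]$. \hfill$\blacksquare$

\section{Proofs of Lemmas~\ref{lem:bounds} and~\ref{lem:decomp}}\label{ap:known}

\subsection{Proof of Lemma~\ref{lem:bounds}}

Jensen's inequality gives $\E c_1\ge e^{-\Du}$, and \eqref{eq:Psi} gives $\Psi(1)\ge1/2$. Taking $w=1$ in the definition of $\varphi$ shows $g(\bar s)\ge\bar s\,\E c_1/2-1-\overline D\ge0$. Also
\[
l(\bar s)=\E\max\{N_1,H(\bar sc_1)\}\ge2(\bar s\,\E c_1-1)\ge\ell .
\]
So $s^\star$ exists and is at most $\bar s$. Since $g(0)<0$, continuity and minimality give $g(s^\star)=0$ or $l^\star=\ell$. By definition, $g(s^\star)=s^\star\gamma^\star l^\star-l^\star=s^\star\lambda^\star l^\star$. This proves (b) and $\lambda^\star\ge0$.

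Jensen's inequality also gives $1/s^\star\le\gamma^\star\le c_{\max}\Psi(l^\star)/l^\star$. The ratio $\Psi(x)/x$ is decreasing and less than one. This proves (c). Taking $c_{\max}=1$ gives $\gamma^\star\le1\le s^\star$.

It remains to bound $\overline w$. Put $h=N_1+w_1^\star$. Then $\Psi(h)\le\xi_1^2+3\bar s$ and $h-\Psi(h)\ge N_1-\xi_1^2$. Therefore
\[
0\le g(s^\star)=\E[(r_1-1)\Psi(h)]-\E[h-\Psi(h)]\le(1+3\bar s)\,\E(r_1-1)^+-(\Dl-1+e^{-\Dl}).
\]
Hence $\E(r_1-1)^+\ge\kappa$, where $\kappa=(\Dl-1+e^{-\Dl})/(1+3\bar s)>0$. Given $\mathbf D$, the variable $N_1$ is stochastically smaller than $\Phi(G^2)$. By Jensen's inequality,
\[
\overline w\ge\E\big(2(r_1-1)^+-\Phi(G^2)\big)^+\ge\E\big(2\kappa-\Phi(G^2)\big)^+\ge1/C .
\]
This completes (a). \hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:decomp}}

For the moment, define $\Reg_K$ and $\tReg_K$ with $1-\gamma^\star$ in place of $\mathrm{mmse}$. By \eqref{eq:cost},
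\[
\tReg_K=\sum_{k\le K}\big(\E L_k/s^\star+\lambda^\star\ell\big)-\sum_{k<K}\E[c_kY_k]-\E Y_K .
\]
By Lemma~\ref{lem:bounds}(b),
\[
\E L_k/s^\star+\lambda^\star\ell=\E[w_k+\varphi_k^\star]/s^\star=\E[\delta_k+c_k\Psi(N_k+w_k)] .
\]
For threshold rules, the upper bound follows from Lemma~\ref{lem:frame}(b) and $c_K\le1$. For any policy, each frame $k<K$ contributes at least $\E\delta_k$. The last frame contributes at least $\E L_K/\bar s-\Psi(\E L_K)\ge-C$, because $\Psi$ grows logarithmically. This proves the lower bound.

It follows that every feasible policy has $\Reg_K\ge\lambda^\star(\E S_{K+1}-K\ell)-C\ge-o(K)$. Since $\E S_{K+1}\ge K\Dl$, we get $\mathrm{mmse}\ge1-\gamma^\star$.

For the reverse inequality, use threshold rules with $w_k=w(s^\star c_k',N_k)$, where $c_k'=\E[Z_{k+1}\mid D_1,\dots,D_k]$. Stationarity and martingale convergence give $\E(c_k'-c_k)^2\to0$. Thus $\E L_k\to l^\star\ge\ell$, and $\E\delta_k\to0$ by Lemma~\ref{lem:quad}(a). As $\lambda^\star(l^\star-\ell)=0$, this feasible policy has $\Reg_K\le o(K)$. Hence $\mathrm{mmse}=1-\gamma^\star$. \hfill$\blacksquare$

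\section{Proof of Theorem~\ref{thm:as}}\label{ap:as}

By Lemma~\ref{lem:frame}(a), the sequence $(D_k,c_k,\xi_k)$ has the law of $(D_k,c_k,\sqrt{1-Z_k}\,G_k)$, where the $G_k$ are i.i.d.\ standard normal and independent of $\mathbf D$. It is therefore ergodic, and $\epsilon_k\to0$ a.s. The Cauchy--Schwarz inequality and the hypothesis give $a_k\to0$ and $\av{e}_k\to0$ a.s. By \eqref{eq:track}, $\av{|\hat w-w^\star|}_K\to0$. Since $\Psi$ is $1$-Lipschitz,
\[
\av{D+\hat w}_K\to l^\star,\qquad\av{cY}_K\to\gamma^\star l^\star\qquad\text{a.s.}
\]

We have $Y_k\le\xi_k^2+3\bar s$, so $Y_K/K\to0$ a.s. Each of the four sequences
\[
W_k-\hat w_k,\qquad(Z_{k+1}-c_k)Y_k,\qquad\sqrt{Z_{k+1}}\,O^k_{L_k}\xi_{k+1},\qquad\int_{S_k}^{S_{k+1}}\Delta_t\,\mathrm dB_t
\]
is a martingale difference sequence with bounded second moments. For the first, the bound is Lemma~\ref{lem:frame}(b). For the last, \eqref{eq:cost} gives $\E\int_{S_k}^{S_{k+1}}\Delta_t^2\mathrm dt\le\E L_k+\E Y_{k-1}$, with $Y_0=0$. By the martingale strong law, all four averages tend to zero a.s. Thus $S_{K+1}/K\to l^\star$, and \eqref{eq:path} gives $K^{-1}\int_0^{S_{K+1}}\Delta_t^2\mathrm dt\to(1-\gamma^\star)l^\star$. This proves both limits.

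The universal predictor follows the idea of \cite{gyorfi}. Apply Lemma~\ref{lem:agg} to all polynomials with rational coefficients in finitely many of $Z_k,Z_{k-1},\dots$, clipped to $[0,1]$. Unobserved arguments are set to zero. By the ergodic theorem, $\limsup_K\av{e^2}_K$ is a.s.\ at most the stationary mean square distance between $c_k$ and any such function. The infimum of these distances is zero, by martingale convergence and the density of polynomials. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:regret}}\label{ap:regret}

Write $\Xi=\Err_K+\Gamma_K\ge1$. Lemma~\ref{lem:quad}(a), \eqref{eq:track} and Lemma~\ref{lem:track}(b) give
\begin{equation}\label{eq:sumdelta}
\sum_{k\le K}\E\delta_k\le C\Xi+C\sum_{k\le K}\E u_k^2
\end{equation}
for both versions, before the final postponement.

\subsection{The Anytime Version}

Here $u_k=0$, so Lemma~\ref{lem:decomp} gives $\tReg_K\le C\Xi$. By \eqref{eq:track} and the Cauchy--Schwarz inequality,
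\[
|\E S_{K+1}-Kl^\star|\le\sum_{k\le K}\E|\hat w_k-w_k^\star|\le C\sqrt{K\Xi}.
\]
Since $l^\star\ge\ell$, part (a) follows.

\subsection{The Horizon Version}

We first analyze the policy without the final postponement.

\emph{Step 1: block sizes.} Let $n_i=|I_i|=\lceil K_{i-1}/2\rceil$. Then $n_J=1$, and for $i<J$,
\[
n_{i+1}\le K_i\le n_i\le K_i+1\le3n_{i+1}.
\]
As $\rho$ is nonincreasing, $n_i\rho_{n_i}\le3\sum_{n=K_{i+1}+1}^{K_i}\rho_n$ for $i<J$. Hence $\sum_in_i\rho_{n_i}\le4\Gamma_K$.

\emph{Step 2: the debts are small.} Put $x_i=|Q_i|/n_i$ and $y_i=|A_i/n_i-\overline w|$. Since $w_k=(1+u_k)\hat w_k$ and $l^\star=\overline D+\overline w$,
\[
Q_i=\sum_{k\in I_i}\big[(t_k-l^\star)+(\overline D-D_k)+(\overline w-w_k^\star)+(w_k^\star-\hat w_k)+(w_k-W_k)\big].
\]
The first and fourth terms are bounded by Lemma~\ref{lem:track}(c). The block average of the second is controlled by the definition of $\rho$, and that of the third by Lemma~\ref{lem:track}(a). The fifth terms are martingale differences. Their second moments are at most $C$ by Lemma~\ref{lem:frame}(b), because $N_k+w_k\le6\bar s$ whenever $w_k>0$. The quantity $y_i$ involves only the third and fourth terms. Therefore
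\[
\E[\psi(x_i)+y_i^2]\le C\rho_{n_i}+\frac C{n_i}\sum_{k\in I_i}\E[\zeta_k^2+e_k^2].
\]
By Step 1 and Lemma~\ref{lem:track}(b),
\begin{equation}\label{eq:blocks}
\sum_{i\le J}n_i\,\E[\psi(x_i)+y_i^2]\le C\Xi .
\end{equation}

\emph{Step 3: the cost of repayment.} If $y_i\le\overline w/2$, then $\eta_i\le\min\{1,18x_i/\overline w\}$. Otherwise $\eta_i\le1\le2y_i/\overline w$. In both cases $\eta_i^2\le C(\psi(x_i)+y_i^2)$. Hence
\[
\sum_{k\le K}\E u_k^2\le\sum_{i<J}n_{i+1}\E\eta_i^2\le C\Xi .
\]
By \eqref{eq:sumdelta} and Lemma~\ref{lem:decomp}, $\tReg_K\le C\Xi$.

\emph{Step 4: unpaid debt.} For $i<J$, block $i+1$ repays $\min\{|Q_i|,\eta_iA_{i+1}\}$. It leaves $U_i=(|Q_i|-\eta_iA_{i+1})^+$ unpaid. Put $U_J=|Q_J|$ and $U=\sum_iU_i$. Then
\begin{equation}\label{eq:unpaid}
\Big|\sum_{k\le K}t_k-S_{K+1}\Big|=\Big|\sum_{i\le J}Q_i-\sum_{k\le K}u_k\hat w_k\Big|\le U .
\end{equation}
Suppose $i<J$, $x_i\le\overline w/18$ and $y_i,y_{i+1}\le\overline w/2$. Then $9|Q_i|\le A_i$ and $A_{i+1}\ge n_i\overline w/6\ge A_i/9$, so $U_i=0$. In all other cases we use $U_i\le n_ix_i$. If $x_i>\overline w/18$, then $x_i\le C\psi(x_i)$. If not, one of $y_i,y_{i+1}$ exceeds $\overline w/2$, and $x_i\le C(y_i^2+y_{i+1}^2)$. Thus
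\[
U_i\le Cn_i\big(\psi(x_i)+y_i^2+y_{i+1}^2\big),\qquad i<J .
\]
The last block has one frame, so $\E U_J\le C$. With $n_i\le3n_{i+1}$ and \eqref{eq:blocks}, this gives $\E U\le C\Xi$.

\emph{Step 5: conclusion.} By \eqref{eq:unpaid}, $\lambda^\star\le1$ and Lemma~\ref{lem:track}(b),(c),
\[
\Reg_K=\tReg_K+\lambda^\star(\E S_{K+1}-K\ell)\le\tReg_K+\sum_{k\le K}\E[\lambda^\star(t_k-\ell)]+\E U\le C\Xi .
\]
Now restore the postponement, which enforces $S_{K+1}\ge K\ell$. Since $t_k\ge\ell$, it adds at most $U$ to $S_{K+1}$. By \eqref{eq:cost},
\[
\Reg_K=\gamma^\star\E S_{K+1}-\sum_{k<K}\E[c_kY_k]-\E Y_K .
\]
The first term grows by at most $\E U$, and the sum is unchanged. Before the postponement $\E Y_K\le1+6\bar s$, and afterwards $Y_K\ge0$. So the regret grows by at most $\E U+C\le C\Xi$. \hfill$\blacksquare$

\section{Proofs of Theorems~\ref{thm:converse} and~\ref{thm:equiv}}\label{ap:converse}

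\subsection{Proof of Theorem~\ref{thm:converse}}

Given $\mathcal G_{S_k}$, the event $E_k=\{N_k\le2\nu\}$ has probability at least $p_\nu=\PP(\Phi(G^2)\le2\nu)>0$. With $\tilde r_k$ as in Lemma~\ref{lem:quad}(b), define
\[
\check r_k=\frac{\E[\tilde r_k\mathbf 1_{E_k}\mid\mathbf D]}{\PP(E_k\mid\mathbf D)} .
\]
This is computed by running the policy on fixed delays and averaging over the source and the seed. So $\check r_k$ is a function of $D_1,\dots,D_k$ that does not depend on the delay law.

Under margin $\nu$ we have $H(r_k)\ge2\nu$, so Lemma~\ref{lem:quad}(b) applies on $E_k$. As $r_k$ is a function of $\mathbf D$, Jensen's inequality gives $\E\delta_k\ge p_\nu\E(\check r_k-r_k)^2/C$. By Lemma~\ref{lem:decomp},
\begin{equation}\label{eq:extract}
\sum_{k<K}\E(\check r_k-r_k)^2\le C_\nu(\tReg_K+C).
\end{equation}

It remains to remove the unknown factor $s^\star$. Apply Lemma~\ref{lem:agg} with equal weights to the predictors $f_k^j=\min\{1,j\check r_k/K\}$, $1\le j\le K$. Some $j$ has $|j/K-1/s^\star|\le1/K$. For this $j$, $|f^j_k-c_k|\le|\check r_k-r_k|+\bar s/K$. Hence
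\[
\Err_K\le2\sum_{k<K}\E(\check r_k-r_k)^2+C+2\ln K ,
\]
and \eqref{eq:extract} completes the proof. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:equiv}}

(a) For an i.i.d.\ law, $r_k$ is a constant $r>1$. It is the zero on $[1,\infty)$ of the minimum of the two functions
\begin{equation}\label{eq:two}
r\mapsto\E\max_{h\ge N_1}\{r\Psi(h)-h\},\qquad r\mapsto\E\max\{N_1,H(r)\}-\ell .
\end{equation}
Both are continuous and strictly increasing on $[1,\infty)$, so the zero is unique.

For a constant delay $d$, the variable $N_1$ has the law of $\Phi((1-e^{-d})G^2)$. At fixed $r$, the first function in \eqref{eq:two} is strictly decreasing in $d$, and the second is strictly increasing. So each value of $r$ arises from at most two values of $d$. Choose $d_0,d_1\in[\Dl,\Du]$ with different values of $r$.

Now let the delays be i.i.d.\ with $\PP(D_1=d_1)=p$ and $\PP(D_1=d_0)=1-p$. The functions \eqref{eq:two} are affine in $p$. Hence $r(p)$ is continuous on $[0,1]$, and it is not constant. The same is true of $c(p)=\E Z_1$.

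Let $\tau$ be either $r(\cdot)$ or $c(\cdot)$. There is a smooth density $q$, compactly supported in $(0,1)$, with $\int(q')^2/q<\infty$ and $\int\tau q'\ne0$. Otherwise every mollification of $\tau$ by a squared bump function would be constant, and so would $\tau$. We now use the van Trees argument \cite{gill}. Let $f_p$ be the mass function of $(D_1,\dots,D_k)$. For any estimator $\hat\tau$,
\[
\sum_x\int(\hat\tau(x)-\tau(p))\,\partial_p\big(f_p(x)q(p)\big)\,\mathrm dp=-\int\tau q' .
\]
By the Cauchy--Schwarz inequality,
\[
\int\E_p(\hat\tau-\tau(p))^2q(p)\,\mathrm dp\ge\frac{(\int\tau q')^2}{k\int\frac{q(p)}{p(1-p)}\,\mathrm dp+\int(q')^2/q}.
\]
The right side sums to $\Omega(\ln K)$ over $k<K$. Taking $\tau=c$ proves the claim for $\Err_K^\star$. Taking $\tau=r$ and $\hat\tau=\check r_k$ in \eqref{eq:extract} proves it for $\Reg_K^\star$. Here we use that $\mathcal P_0$ has a common margin and that feasible policies have $\tReg_K\le\Reg_K$.

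(b) Theorem~\ref{thm:regret}(b) gives $\Reg_K^\star\le C(\Err_K^\star+V(1+\ln K))$. Theorem~\ref{thm:converse} gives $\Err_K^\star\le C_\nu(\Reg_K^\star+C)+2\ln K$. By (a), the additive terms can be absorbed. \hfill$\blacksquare$

\section{Proofs for Section V}\label{ap:examples}

By Theorem~\ref{thm:regret}, the upper bounds in Theorem~\ref{thm:examples} require only bounds on $\Err_K$ and $\rho_n$.

\subsection{Proof of Theorem~\ref{thm:examples}(a)}

Here $c_k=\E Z_1$. The predictor $\hat c_k=\av{Z}_k$ has $\Err_K\le(1+\ln K)/4$. Also $\rho_n\le(2+\Var D_1)/n$. The lower bound is Theorem~\ref{thm:equiv}(a), since $\mathcal P_0\subseteq\mathcal P_{\mathrm{iid}}$. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:examples}(b)}

\emph{Dependence.} We use the usual forgetting argument \cite[Section 4.3]{cappe}. Let $P$ be the transition matrix and $\varepsilon_0$ its least entry. Condition on $D_{k-n+1},\dots,D_k$. The chain $\Lambda_{k-n},\dots,\Lambda_k$ then has kernels proportional to $P(i,j)b_t(j)$, where $b_t(j)$ is the likelihood of $D_t,\dots,D_k$ given $\Lambda_t=j$. Each kernel dominates $\varepsilon_0b_t(j)/\sum_{j'}b_t(j')$. So the numbers
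\[
\E[Z_{k+1}\mid D_{k-n+1},\dots,D_k,\ \Lambda_{k-n}=i],\qquad1\le i\le M,
\]
differ by at most $(1-\varepsilon_0)^n$. Both $c_k$ and $c_k^{(n)}=\E[Z_{k+1}\mid D_{k-n+1},\dots,D_k]$ are averages of these numbers. Thus $|c_k-c_k^{(n)}|\le(1-\varepsilon_0)^n$.

In the covariance of $F(Z_0,c_0)$ and $F(Z_k,c_k)$, replace $c_k$ by $c_k^{(\lceil k/2\rceil)}$. The error is geometrically small in $k$. The remaining covariance is geometrically small too, because $\Lambda$ mixes geometrically. Both bounds are uniform in $F$. The covariances of the delays also decay geometrically, so $\rho_n=\mathcal O(1/n)$.

\emph{Prediction.} We use a Bayes mixture, as in \cite{clarke}. Give weight $2^{-M}$ to the model with $M$ states. Put a continuous positive prior density on its parameter set, which has dimension $d_M=M(M-1+d)$. Start each model with $\Lambda_1$ uniform. Let $\mathbb Q$ be the resulting law of the delays, and put $\hat c_k=\E_{\mathbb Q}[Z_{k+1}\mid D_1,\dots,D_k]$.

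All divergences below are between laws of $(D_1,\dots,D_{K+1})$. Pinsker's inequality, the chain rule and convexity give
\[
2\Err_K\le\E\KL\big(\PP(\cdot\mid D_j,j\le0)\,\|\,\mathbb Q\big)\le\max_i\KL\big(\PP(\cdot\mid\Lambda_1=i)\,\|\,\mathbb Q\big).
\]
Consider the models whose parameters are within $K^{-1/2}$ of the true ones. The divergence from $\PP(\cdot\mid\Lambda_1=i)$ to such a model is at most the divergence between the joint laws of states and delays. That is at most $\ln M+\mathcal O(1)$. These models have prior mass $\Omega(K^{-d_M/2})$. Restricting the mixture to them and using convexity gives $\Err_K\le(d_M/4)\ln K+\mathcal O(1)$. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:examples}(c)}

In this proof, implied constants may depend on the parameters of the class.

\emph{Upper bound.} The chain of $m$-tuples has an $m$-step Doeblin constant $\varepsilon^m$. Its uniform mixing coefficients therefore satisfy $\phi(n)\le(1-\varepsilon^m)^{\lfloor n/m\rfloor}$. For square-integrable variables $n$ steps apart, the covariance is at most $2\sqrt{\phi(n)}$ times the product of their $L^2$ norms \cite[Section 20, Lemma 1]{bill}. Hence $\rho_n=\mathcal O(1/n)$ uniformly.

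For each integer $b\ge1$, the H\"older ball has a $2^{-b}$-net in the uniform norm whose size has logarithm $\mathcal O(2^{bm/\beta})$ \cite[Theorem 2.7.1]{vdv}. Clip its members to $[0,1]$, and spread weight $2^{-b}$ evenly over them. Lemma~\ref{lem:agg} gives
\[
\Err_K\le\min_{b\ge1}\big\{m+K4^{-b}+\mathcal O(2^{bm/\beta})\big\}=\mathcal O(K^{m/(2\beta+m)}).
\]

\emph{Lower bound.} We adapt Assouad's method \cite[Chapter 2]{tsybakov}. Put $z_0=e^{-\Du}$ and $z_1=e^{-\Dl}$, and write $Z_k=z_0+(z_1-z_0)T_k$ with $T_k\in[0,1]$. Let $h=1/\lceil K^{1/(2\beta+m)}\rceil$. Partition $[0,1]^m$ into $h^{-m}$ cubes of side $h$, with lower corners $x_j$. Fix a smooth nonzero function $\chi$ with $0\le\chi\le1$, supported inside the unit cube. For $\omega\in\{0,1\}^{h^{-m}}$ and a small constant $a\le1/2$, put
\[
f_\omega(x)=ah^\beta\sum_j\omega_j\,\chi\big((x-x_j)/h\big).
\]
Let $\PP_\omega$ be the stationary law under which $T_{k+1}$ has conditional density $1+f_\omega(\mathbf T_k)(2t-1)$, where $\mathbf T_k=(T_{k-m+1},\dots,T_k)$. This density lies in $[1/2,3/2]$, and
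\[
c_k=c_\omega(\mathbf T_k),\qquad c_\omega=\tfrac12(z_0+z_1)+\tfrac16(z_1-z_0)f_\omega .
\]
The constant part is less than one, and the perturbation has H\"older norm $\mathcal O(a)$. So $\PP_\omega\in\mathcal P_{m,\beta}$ for small $a$. For large $K$, these laws have a common margin by Lemma~\ref{lem:bounds}(c).

Let $\omega,\omega'$ differ only in coordinate $j$. Under either law, the density of $\mathbf T_k$ lies between $(1-a)^m$ and $(1+a)^m$. By the chain rule, the divergence between the two laws of $(T_1,\dots,T_K)$ is at most
\[
m\ln\frac{1+a}{1-a}+\mathcal O(Ka^2h^{2\beta+m})=\mathcal O(a).
\]
Fix $a$ so small that their total variation distance is at most $1/2$.

Let $2m<k\le K$. Under either law, the density of $(T_1,\dots,T_k)$ is at least $2^{-m}$ times that of $(T_1,\dots,T_{k-m})$. Use also $(y-c)^2+(y-c')^2\ge(c-c')^2/2$. For every predictor, we obtain
\[
\sum_{\upsilon\in\{\omega,\omega'\}}\E_\upsilon\big[(\hat c_k-c_k)^2\mathbf 1\{\mathbf T_k\in\text{cube }j\}\big]\ge2^{-m-2}\int(c_\omega-c_{\omega'})^2=\Omega(h^{2\beta+m}).
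\]
Average over $\omega$, and sum over $j$ and $k$. This gives $\max_\omega\Err_K=\Omega(Kh^{2\beta})=\Omega(K^{m/(2\beta+m)})$. Theorem~\ref{thm:converse} transfers the bound to every feasible policy. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:examples}(d)}

Put $h_n=(\Du-\Dl)n^{(p-1)/2}$ for $n\ge2$. Let $\PP^{(n)}$ be the symmetric stationary chain on $\{\Dl,\Dl+h_n\}$ with switching probability $1/n$. The class consists of these chains and all constant delays in $[\Dl,\Du]$.

Predict $\hat c_k=Z_k$ until two different delays have been seen. These identify $n$, after which $c_k$ is known exactly. Under $\PP^{(n)}$, the first stage lasts $n$ frames on average and has error at most $1/n$ per frame. So $\Err_K\le1$.

Under $\PP^{(n)}$, the correlation at lag $i$ is $(1-2/n)^i$. Hence $\rho_j\le1/j+2h_n^2\min\{1,n/j\}\le Cj^{p-1}$. This gives the upper bound.

For the lower bound, take $n=K$, $d_0=\Dl$ and $d_1=\Dl+h_K$. Let $\PP_i$ be the law with constant delay $d_i$. For large $K$, the three laws have a common margin. When $\ell=0$, the value $r=s^\star e^{-d}$ for a constant delay increases with $d$, by \eqref{eq:two}. So
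\[
s^\star(\PP_1)\ge e^{h_K}s^\star(\PP_0)\ge s^\star(\PP_0)+h_K .
\]
Choose $i$ with $|s^\star(\PP^{(K)})-s^\star(\PP_i)|\ge h_K/2$.

Under $\PP^{(K)}$, the event $D_1=\dots=D_K=d_i$ has probability at least $1/(2e)$. On this event, $\check r_k$ takes the same value as under $\PP_i$, and $|c_k-e^{-d_i}|\le h_K/K$. The two targets $r_k$ therefore differ by at least $h_K/C$ for large $K$. The left side of \eqref{eq:extract} is then $\Omega(Kh_K^2)=\Omega(K^p)$ under one of the two laws. \hfill$\blacksquare$

\subsection{Proof of Proposition~\ref{prop:slow}}

Let $\nu$ be the margin, and let $b_k'$ be the projection of $b_k$ onto $[1+\nu,\bar s]$. This interval contains $r_k$. On $E_k=\{N_k\le2\nu\}$ we have $1/\Psi'(N_k)\le1+\nu$, so $b_k'$ is also the projection of $\tilde r_k$. Lemma~\ref{lem:quad}(b) and $\PP(E_k\mid\mathcal G_{S_k})\ge p_\nu$ give $\E(b_k'-r_k)^2\le C_\nu\E\delta_k$. By stationarity,
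\[
\E(r_2-r_1)^2\le3C_\nu(\E\delta_k+\E\delta_{k+1})+3\E(b_{k+1}'-b_k')^2 .
\]
The last term tends to zero. The left side is positive, since otherwise $c_1$ would be shift invariant and hence constant. Lemma~\ref{lem:decomp} now gives linear regret.

In our units, the algorithm of \cite{chen} with $f_{\max}=\infty$ uses $b_k=1/\alpha_k$, with $\alpha_k\in[\alpha_{\mathrm{lb}},1]$ and $\alpha_{\mathrm{lb}}>0$. Its update satisfies $|\alpha_{k+1}-\alpha_k|\le(Y_k+L_k)/(k\Dl)$. Also $\E Y_k\le\E L_k\le\Du+3/\alpha_{\mathrm{lb}}$. Thus $\E|b_{k+1}-b_k|\to0$. \hfill$\blacksquare$

\section{Proofs of the Auxiliary Lemmas}\label{ap:aux}

\subsection{Proof of Lemma~\ref{lem:quad}}

Put $q(h)=r_k\Psi(h)-h$ and $h^\star=N_k+w_k^\star$. Then $s^\star\delta_k=q(h^\star)-q(N_k+w_k)$.

(a) We have $|q''|\le\bar s/2$ and $|w_k-w_k^\star|\le3|\hat r-r_k|+3\bar s|u|$. By Taylor's formula, it suffices to bound $-q'(h^\star)(w_k-w_k^\star)$. This term vanishes unless $w_k^\star=0<w(\hat r,N_k)$. In that case $\hat r\Psi'(N_k)>1$, so
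\[
-q'(h^\star)=1-r_k\Psi'(N_k)\le|\hat r-r_k|,\qquad w_k\le6|\hat r-r_k| .
\]
The term is therefore at most $6(\hat r-r_k)^2$.

(b) Here $h^\star=H(r_k)$ and $q'(h^\star)=0$. We have $H(\tilde r_k)=\min\{N_k+w_k,H(\bar s)\}$, and $q$ decreases beyond $h^\star$. So $q(N_k+w_k)\le q(H(\tilde r_k))$. On $[0,H(\bar s)]$ we have $-q''\ge1/(3\bar s^2)$. Thus
\[
s^\star\delta_k\ge\frac{(H(\tilde r_k)-H(r_k))^2}{6\bar s^2},
\]
and $H'\ge2$ on $(1,\infty)$ completes the proof. \hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:track}}

For $0\le r\le\bar s$ and $y\ge0$, the following bounds hold almost everywhere for the locally Lipschitz functions $w(r,\Phi(y))$ and $\varphi(r,\Phi(y))$:
\begin{equation}\label{eq:lip}
|\partial_rw|\le3,\qquad|\partial_r\varphi|\le y+3\bar s,\qquad|\partial_yw|\le\bar s,\qquad|\partial_y\varphi|\le\bar s .
\end{equation}
Indeed, $\partial_r\varphi=\Psi(\Phi(y)+w)$ and $\partial_y\varphi=\min\{\Phi'(y),r\}$. Also $\Phi'(y)<r$ wherever $w>0$.

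(a) Given $\mathbf D$, the variables $w_k^\star$ are independent with variance at most $C$. Their conditional means are $F(Z_k,c_k)$, where
\[
F(z,c)=\E\,w\big(s^\star c,\Phi((1-z)G^2)\big).
\]
By \eqref{eq:lip}, $F$ is $C$-Lipschitz. The law of total variance and stationarity give the bound $C/n+C\rho_n\le C\rho_n$. The same argument applies to $\varphi_k^\star$.

(b) By (a) and the definition of $\rho_k$, we have $\E\psi(\epsilon_k)\le C\rho_k$. Hardy's inequality states that $\sum_{k\le K}\av{x}_k^2\le4\sum_{k\le K}x_k^2$. The variable $e_k$ is a function of $\mathbf D$, and $\E[(1+\xi_k^2)^2\mid\mathbf D]\le6$. Hence $\sum_{k\le K}\E a_k^2\le24\Err_K$. Now use $\zeta_k^2\le2a_k^2+2\psi(\epsilon_k)$.

(c) Define $\tilde g_k,\tilde l_k$ like $\hat g_k,\hat l_k$, with $c_j$ in place of $\hat c_j$. By \eqref{eq:lip}, for $s\in[0,\bar s]$,
\begin{equation}\label{eq:close}
|\hat g_k(s)-\tilde g_k(s)|+|\hat l_k(s)-\tilde l_k(s)|\le Ca_k,\qquad
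|\tilde g_k(s^\star)-g(s^\star)|\le\epsilon_k,\qquad|\tilde l_k(s^\star)-l^\star|\le\epsilon_k .
\end{equation}

We next bound the growth of each summand by its value at $s^\star$. This avoids any uniform law of large numbers. The function $\varphi(\cdot,N)$ is convex and vanishes at zero, so
\[
|\varphi(sc_j,N_j)-\varphi_j^\star|\ge\varphi_j^\star\,|s-s^\star|/\bar s .
\]
If $w_j^\star>0$, then $c_j>1/\bar s$. In that case $s\mapsto w(sc_j,N_j)$ has slope at least $2/\bar s$ wherever it is positive. Since $w_j^\star\le3\bar s$, in all cases
\[
|w(sc_j,N_j)-w_j^\star|\ge\min\Big\{w_j^\star,\frac{2|s-s^\star|}{\bar s}\Big\}\ge\frac{2}{3\bar s^2}\,w_j^\star\,|s-s^\star| .
\]
Suppose $\epsilon_k\le\frac12\min\{\overline w,\Dl\}$. Then $\av{\varphi^\star}_k$ and $\av{w^\star}_k$ are at least $1/C$. So each of the nondecreasing functions $\tilde g_k,\tilde l_k$ differs from its value at $s^\star$ by at least $|s-s^\star|/C$.

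Put $\tau=C'(a_k+\epsilon_k)$ with $C'$ large. By \eqref{eq:close}, every $s\in(s^\star+\tau,\bar s]$ satisfies both conditions defining $s_k$. By Lemma~\ref{lem:bounds}(b), every $s<s^\star-\tau$ violates one of them. Hence $|s_k-s^\star|\le\tau$. The bound $|s_k-s^\star|\le\bar s$ always holds and covers larger values of $\epsilon_k$. Together these give $|s_k-s^\star|\le C\zeta_k$.

By \eqref{eq:close}, $|\hat l_k(s_k)-l^\star|\le3|s_k-s^\star|+Ca_k+\epsilon_k$. The interval defining $t_k$ contains $l^\star$ and has length at most $C$. So $|t_k-l^\star|\le C\zeta_k$.

For the last inequality, we may assume $\lambda^\star>0$ and $t_k>\ell$. Then $l^\star=\ell$, so $t_k-\ell\le C\zeta_k$. It suffices to show $\lambda^\star\le C\zeta_k$, and we may assume $\zeta_k<1$. Since $\hat l_k(s_k)>\ell$ and $\hat g_k(0)\le0$, the definition of $s_k$ forces $\hat g_k(s_k)\le0$. Taking $w=w_j^\star$ in the definition of $\varphi$ gives
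\[
\varphi(sc_j,N_j)\ge\varphi_j^\star-|s-s^\star|(\varphi_j^\star+w_j^\star).
\]
Average over $j\le k$, and use \eqref{eq:close} and $\av{\varphi^\star+w^\star}_k\le C$. This yields
\[
0\ge\hat g_k(s_k)\ge g(s^\star)-C\zeta_k\ge\lambda^\star\Dl-C\zeta_k ,
\]
as required. \hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:agg}}

Let $\hat c_k$ be the average of the $f_k^j$ with weights proportional to $q_j\exp\{-\frac12\sum_{i<k}(f_i^j-Z_{i+1})^2\}$. For $z\in[0,1]$, the function $x\mapsto e^{-(x-z)^2/2}$ is concave on $[0,1]$. Jensen's inequality and induction give
\[
\sum_jq_j\exp\Big\{-\frac12\sum_{k\le K}(f_k^j-Z_{k+1})^2\Big\}\le\exp\Big\{-\frac12\sum_{k\le K}(\hat c_k-Z_{k+1})^2\Big\}.
\]
Keep one term on the left, take logarithms, and expand the squares around $c_k$. This gives the claim with $M_K^j=2\sum_{k\le K}(\hat c_k-f_k^j)(Z_{k+1}-c_k)$. \hfill$\blacksquare$

\end{document}
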